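# A Short Proof of the Limit Formula for the Spectral Gap under a Large Divergence Free Drift

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $b$ be a smooth real vector field on the torus $\mathbf T=\mathbb R^d/\mathbb Z^d$ with $\operatorname{div}b=0$, and let $B(t)$ be a Brownian motion. For every $c>0$, the diffusion

$$dX^{(c)}(t)=c\,b(X^{(c)}(t))\,dt+dB(t)$$

preserves Lebesgue measure. Drifts that preserve the equilibrium are used in Monte Carlo simulation to approach it faster, and one wants to know how much is gained as $c\to\infty$.

Let $H$ be the space of complex $L^2$ functions of mean zero, with inner product $(u,v)=\int u\bar v\,dx$ and norm $\|\cdot\|$. Put

$$H^1=\{u\in H;\ \nabla u\in L^2\},\qquad \mathcal E(u,v)=\frac12\int_{\mathbf T}\nabla u\cdot\nabla\bar v\,dx .$$

We regard the generator

$$L^{(c)}=\tfrac12\Delta+c\,b\cdot\nabla$$

as an operator in $H$, which removes the eigenvalue $0$. The spectral gap is

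$$\rho(c)=\inf\{-\operatorname{Re}\zeta;\ \zeta\text{ is in the spectrum of }L^{(c)}\}.$$

Since the transition semigroup is analytic, $\rho(c)$ is also the exponential decay rate of its norm on $H$.

The aim of this note is a short proof of the following theorem of Franke, Hwang, Pai and Sheu.

**Theorem 1.1.** *With the convention $\inf\emptyset=+\infty$,*

$$\lim_{c\to\infty}\rho(c)=\inf\Big\{\frac12\int_{\mathbf T}|\nabla\psi|^2dx;\ \psi\in H^1,\ \|\psi\|=1,\ b\cdot\nabla\psi=i\mu\psi\text{ for some }\mu\in\mathbb R\Big\}.$$

The proofs of this theorem and of Theorem 1.2 below apply without change on any compact connected Riemannian manifold without boundary. The real field $b$ need only be bounded, measurable and divergence free in the sense of distributions.

We shall refer to the following works. Theorem 1.1 was presented in the first and published in the second.

- Sheu, S.-J. (2007), On the convergence rates to the equilibrium for the Brownian motion with divergence free drifts, lecture at the Fifth Workshop on Markov Processes and Related Topics, Beijing Normal University.
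- Franke, B., Hwang, C.-R., Pai, H.-M. and Sheu, S.-J. (2010), The behavior of the spectral gap under growing drift, Trans. Amer. Math. Soc. **362**, 1325–1350.
- Berestycki, H., Hamel, F. and Nadirashvili, N. (2005), Elliptic eigenvalue problems with large drift and applications to nonlinear propagation phenomena, Commun. Math. Phys. **253**, 451–480.
- Constantin, P., Kiselev, A., Ryzhik, L. and Zlatoš, A. (2008), Diffusion and mixing in fluid flow, Ann. of Math. **168**, 643–674.
- Wei, D. (2018), Diffusion and mixing in fluid flow via the resolvent estimate, arXiv:1811.11904.
- Franke, B. and Sheu, S.-J. (2024), A generic approach to homogenization of a diffusion driven by growing incompressible drift, arXiv:2405.08369.
- Feng, Y., Li, L., Liu, J.-G. and Xu, X. (2026), Accelerating sampling via asymptotic relaxation enhancing flows, arXiv:2604.23981.
- Sznitman, A.-S. and Widmayer, K. (2026), On large drift enhancement for the relaxation time of averages, arXiv:2610.12425.
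- Vainikko, G. (1976), *Funktionalanalysis der Diskretisierungsmethoden*, Teubner.
- Trefethen, L. N. and Embree, M. (2005), *Spectra and Pseudospectra*, Princeton University Press.

As in the original proof, we split the theorem into two estimates. For $\mu\in\mathbb R$ let

$$H^1_\mu=\{\psi\in H^1;\ b\cdot\nabla\psi=i\mu\psi\},\qquad \rho_\mu=\inf\{\mathcal E(\psi,\psi);\ \psi\in H^1_\mu,\ \|\psi\|=1\}.$$

The right side in Theorem 1.1 is $\inf_\mu\rho_\mu$, and the lower estimate is

$$\liminf_{c\to\infty}\rho(c)\ge\inf_{\mu\in\mathbb R}\rho_\mu. \tag{1.1}$$

The upper estimate is the difficult one, because it requires us to find eigenvalues of an operator that is not self-adjoint. Let $\Sigma_\mu$ be the set of eigenvalues of the form $\mathcal E$ on $H^1_\mu$. That is, $\lambda\in\Sigma_\mu$ if there is $g\in H^1_\mu$ with $\|g\|=1$ and

$$\mathcal E(g,\phi)=\lambda\,(g,\phi)\qquad\text{for all }\phi\in H^1_\mu. \tag{1.2}$$

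If $H^1_\mu\ne\{0\}$, then $\rho_\mu$ is the least element of $\Sigma_\mu$, as we recall in Section 2.

**Theorem 1.2.** *Let $\mu\in\mathbb R$, $\lambda\in\Sigma_\mu$ and $r>0$. For all sufficiently large $c$, the operator $L^{(c)}$ has an eigenvalue $\zeta$ with*

$$|\zeta-(-\lambda+ic\mu)|<r.$$

The case $\lambda=\rho_\mu$ is Theorem 1.2 of Sheu (2007). It gives $\limsup_{c\to\infty}\rho(c)\le\rho_\mu$ when $H^1_\mu\neq\{0\}$. For all other $\mu$ this inequality is trivial, since $\rho_\mu=\infty$. Thus Theorem 1.1 follows from (1.1) and Theorem 1.2.

We next compare our argument with the earlier ones.

**The Original Proof**

As laid out in Sheu (2007), the original proof first establishes (1.1) and then obtains the upper estimate in three further steps. It identifies the limit of the resolvent, applied to a minimizer $g$, at each point of a small circle. It proves a bound that is uniform on that circle. Finally it passes to the limit in a Cauchy integral.

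Here both estimates come from one compactness statement, Proposition 2.1, which is essentially the argument needed for (1.1) alone. What makes this possible is the identity (2.2). After multiplication by a linear factor, the error term in the original Cauchy integral solves an equation whose right side is fixed and vanishes on $H^1_\mu$. It can therefore be treated exactly like an eigenfunction. We need it at only one point of the circle, and the maximum modulus principle supplies that point. No limit of the resolvent, uniform resolvent bound or perturbation theorem is required.

Several ingredients are borrowed. The argument by contradiction on a disc, and the removal of the drift by testing against $H^1_\mu$, come from the original proof. Dividing the equation by $c$ and extracting a weak limit is the usual compactness step in this subject; see Berestycki–Hamel–Nadirashvili (2005) and Wei (2018). Detecting spectrum by the maximum principle is classical in spectral approximation and in the theory of pseudospectra; see Vainikko (1976) and Trefethen–Embree (2005).

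**Relaxation Enhancing and Resolvent Limits**

Constantin–Kiselev–Ryzhik–Zlatoš (2008) proved that the norm of the semigroup on $H$ tends to zero at every fixed positive time, as $c\to\infty$, exactly when all the spaces $H^1_\mu$ are trivial. Wei (2018) gave a short proof by estimating the resolvent on the imaginary axis. Sznitman–Widmayer (2026) obtained a related criterion for the least singular value of $L^{(c)}$. These arguments do not locate eigenvalues. Feng–Li–Liu–Xu (2026) combine Wei's method with the upper estimate, for which they refer to the argument of Franke–Hwang–Pai–Sheu (2010).

Franke–Sheu (2024) prove strong convergence of the resolvent at a fixed positive parameter, which corresponds to $\mu=0$. They diagonalize an auxiliary compact operator, following Bhattacharya, Gupta and Walker. Our proof uses none of these results.

## 2. Resolvent

We use two standard properties.

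**(A)** $H^1$ is a Hilbert space with inner product $\mathcal E$, and it is densely and compactly embedded in $H$ (Poincaré and Rellich).

**(B)** The operator $b\cdot\nabla$ is bounded from $H^1$ to $H$, and $(b\cdot\nabla u,\phi)=-(u,b\cdot\nabla\phi)$ for $u,\phi\in H^1$. In particular, $(b\cdot\nabla u,u)$ is purely imaginary.

Let $H^{-1}$ be the space of bounded conjugate-linear functionals on $H^1$, with the pairing also written $(f,\phi)$. For $u\in H^1$ we understand $L^{(c)}u\in H^{-1}$ in the weak sense,

$$(L^{(c)}u,\phi)=-\mathcal E(u,\phi)+c\,(b\cdot\nabla u,\phi),\qquad\phi\in H^1.$$

As an operator in $H$, $L^{(c)}$ has domain $\{u\in H^1;\ L^{(c)}u\in H\}$. By (A), (B) and the Lax–Milgram lemma it has a compact inverse, so its spectrum consists of eigenvalues.

We also recall three elementary facts about $\Sigma_\mu$.

- $\Sigma_\mu\subset[\rho_\mu,\infty)$. This follows by taking $\phi=g$ in (1.2).
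- $\Sigma_\mu$ is at most countable. Indeed, solutions of (1.2) for different $\lambda$ are orthogonal in the separable space $H$.
- $\rho_\mu\in\Sigma_\mu$ if $H^1_\mu\ne\{0\}$. Indeed, $H^1_\mu$ is a closed subspace of $H^1$, so by (A) the infimum $\rho_\mu$ is attained at some $g$. The Euler–Lagrange equation for $g$ is (1.2) with $\lambda=\rho_\mu$.

The proof rests on the following calculation. Let $\lambda$ and $g$ be as in (1.2). Whenever $ic\mu-z$ is outside the spectrum of $L^{(c)}$, define

$$w^{(c)}(z)=g+(\lambda-z)\,(L^{(c)}-ic\mu+z)^{-1}g\ \in H^1. \tag{2.1}$$

Since $b\cdot\nabla g=i\mu g$, we have $(L^{(c)}-ic\mu+z)g=\frac12\Delta g+zg$. Hence

$$(L^{(c)}-ic\mu+z)\,w^{(c)}(z)=\tfrac12\Delta g+\lambda g\qquad\text{in }H^{-1}. \tag{2.2}$$

The right side depends on neither $c$ nor $z$, and (1.2) says precisely that it vanishes on $H^1_\mu$. An eigenfunction of $L^{(c)}$ solves an equation of the same form with right side $0$. The next proposition covers both cases.

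**Proposition 2.1.** *Let $\mu\in\mathbb R$, and let $f\in H^{-1}$ vanish on $H^1_\mu$. Let $c_n\to\infty$, and let $z_n\in\mathbb C$ satisfy $\sup_n\operatorname{Re}z_n<\infty$ and $z_n/c_n\to0$. Suppose there are $w_n\in H^1$ with*

$$(L^{(c_n)}-ic_n\mu+z_n)\,w_n=f,\qquad\|w_n\|\ge1.$$

*Then a subsequence of $(z_n)$ converges to a point of $\Sigma_\mu$.*

**Proof.** Put $u_n=w_n/\|w_n\|$. For every $\phi\in H^1$,

$$\mathcal E(u_n,\phi)-c_n\,(b\cdot\nabla u_n-i\mu u_n,\phi)=z_n(u_n,\phi)-\frac{(f,\phi)}{\|w_n\|}. \tag{2.3}$$

First take $\phi=u_n$ and compare real parts. By (B),

$$\mathcal E(u_n,u_n)\le\operatorname{Re}z_n+\|f\|_{H^{-1}}\,\mathcal E(u_n,u_n)^{1/2},$$

so $(u_n)$ is bounded in $H^1$. By (A) we may pass to a subsequence along which $u_n\to u$ weakly in $H^1$ and strongly in $H$. In particular $\|u\|=1$.

Next divide (2.3) by $c_n$ and let $n\to\infty$ with $\phi$ fixed. We obtain $(b\cdot\nabla u-i\mu u,\phi)=0$ for all $\phi\in H^1$. Thus $u\in H^1_\mu$.

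Finally take $\phi\in H^1_\mu$. Then $(f,\phi)=0$, and by (B)

$$(b\cdot\nabla u_n-i\mu u_n,\phi)=-(u_n,b\cdot\nabla\phi-i\mu\phi)=0.$$

So (2.3) reduces to

$$\mathcal E(u_n,\phi)=z_n(u_n,\phi),\qquad\phi\in H^1_\mu. \tag{2.4}$$

Since $(u_n,u)\to1$, the choice $\phi=u$ shows that $z_n$ converges to $z=\mathcal E(u,u)$. Passing to the limit in (2.4) gives $\mathcal E(u,\phi)=z(u,\phi)$ for all $\phi\in H^1_\mu$. Hence $z\in\Sigma_\mu$. ∎

**Proof of (1.1).** Let $a$ be a real number with $a>\liminf_{c\to\infty}\rho(c)$. If there is no such number, (1.1) is trivial. Choose $c_n\to\infty$ and eigenpairs $L^{(c_n)}w_n=\zeta_nw_n$ with $\|w_n\|=1$ and $-\operatorname{Re}\zeta_n<a$. Then

$$\zeta_n=-\mathcal E(w_n,w_n)+c_n(b\cdot\nabla w_n,w_n),$$

and the last term is purely imaginary. Therefore

$$0\le-\operatorname{Re}\zeta_n=\mathcal E(w_n,w_n)<a,\qquad|\operatorname{Im}\zeta_n|\le c_n\|b\|_\infty\sqrt{2a}.$$

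Along a subsequence, $\zeta_n/c_n\to i\mu$ for some real $\mu$. Proposition 2.1, with $f=0$ and $z_n=ic_n\mu-\zeta_n$, gives a point of $\Sigma_\mu$ that is at most $a$. Hence $\rho_\mu\le a$, and (1.1) follows. ∎

**Proof of Theorem 1.2.** Since $\Sigma_\mu$ is at most countable, we may replace $r$ by a strictly smaller positive number for which the circle $|z-\lambda|=r$ does not meet $\Sigma_\mu$. If the theorem fails, there are $c_n\to\infty$ such that $L^{(c_n)}$ has no spectrum in the closed disc of radius $r$ about $-\lambda+ic_n\mu$.

Take $g$ as in (1.2) and $w^{(c_n)}$ as in (2.1). The scalar function $z\mapsto(w^{(c_n)}(z),g)$ is holomorphic in a neighborhood of the disc $|z-\lambda|\le r$, and it equals $1$ at the center. By the maximum modulus principle, there is $z_n$ with

$$|z_n-\lambda|=r,\qquad\|w^{(c_n)}(z_n)\|\ge|(w^{(c_n)}(z_n),g)|\ge1.$$

By (2.2), Proposition 2.1 applies with $w_n=w^{(c_n)}(z_n)$ and $f=\frac12\Delta g+\lambda g$. It yields a point of $\Sigma_\mu$ on the circle $|z-\lambda|=r$, contrary to the choice of $r$. ∎

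This also completes the proof of Theorem 1.1.

## 3. Examples

**Example 1.** Let $b=p$ be constant. For $m\in\mathbb Z^d\setminus\{0\}$, the function $g=e^{2\pi im\cdot x}$ satisfies (1.2) with $\mu=2\pi p\cdot m$ and $\lambda=2\pi^2|m|^2$. The right side of (2.2) is zero, and $-\lambda+ic\mu$ is an exact eigenvalue of $L^{(c)}$. These functions form an orthonormal basis of $H$, so $\rho(c)=2\pi^2$ for all $c$.

If the coordinates of $p$ are rationally independent, then $H^1_\mu=\{0\}$ for $\mu=0$. Nonzero values of $\mu$ therefore cannot be omitted from Theorem 1.1.

**Example 2.** The field

$$b(x)=(2\pi M\sin2\pi x_3,\ 2\pi M\cos2\pi x_3,\ 1),$$

with $d=3$ and $M$ a positive integer, is taken from Sheu (2007). In the volume preserving coordinates

$$y=(x_1+M\cos2\pi x_3,\ x_2-M\sin2\pi x_3,\ x_3)$$

we have $b\cdot\nabla=\partial/\partial y_3$. So the functions

$$\psi_{m,k}=e^{2\pi i(m_1y_1+m_2y_2+ky_3)},\qquad(m,k)\in(\mathbb Z^2\times\mathbb Z)\setminus\{0\},$$

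form an orthonormal basis of $H$, and $\psi_{m,k}\in H^1_{2\pi k}$. For fixed $k$ they have distinct frequencies in $(x_1,x_2)$, so they diagonalize $\mathcal E$ on $H^1_{2\pi k}$. Thus $\Sigma_{2\pi k}$ consists of the numbers

$$\lambda_{m,k}=\mathcal E(\psi_{m,k},\psi_{m,k})=2\pi^2\big(k^2+(1+2\pi^2M^2)|m|^2\big).$$

For $m\ne0$, the function $\psi_{m,k}$ is not an eigenfunction of $\Delta$, so the right side of (2.2) is not zero. Theorem 1.2 still gives an eigenvalue $-\lambda_{m,k}+2\pi ick+o(1)$ of $L^{(c)}$.

The limit of $\rho(c)$ is $\lambda_{0,\pm1}=2\pi^2$. The value $2\pi^2(1+2\pi^2M^2)$ stated for this example in Sheu (2007) is the minimum over $m\ne0$ only, and it omits the modes $e^{2\pi ikx_3}$.

## 4. Concluding Remark

We close with three comments on the scope of the argument.

- The proof of (1.1) also gives a converse to Theorem 1.2. Suppose $c_n\to\infty$ and $\zeta_n$ are eigenvalues of $L^{(c_n)}$ with bounded real parts. Then there are $\mu\in\mathbb R$ and $\lambda\in\Sigma_\mu$ such that $\zeta_n=-\lambda+ic_n\mu+o(1)$ along a subsequence.

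- The underlying space and the field $b$ enter only through (A) and (B). Theorems 1.1 and 1.2 therefore hold also for $\frac12\Delta-\nabla U\cdot\nabla+c\,b\cdot\nabla$ on $\mathbb R^d$, with all integrals taken against a probability measure $d\pi=Z^{-1}e^{-2U}dx$. For this we assume that $U$ is smooth, that $b$ is bounded with $\operatorname{div}(be^{-2U})=0$, and that $H^1(\pi)$ embeds compactly in $L^2(\pi)$. Feng–Li–Liu–Xu (2026) note a similar extension of the original argument.

- Like the original proof, this one argues by contradiction. It gives no rate for the convergence of $\rho(c)$.
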